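# Generating All Minimal Integer Solutions for a Monotone System of $r$ Linear Inequalities in Incremental Time $t^{O(1+\sqrt{\log r/\log\log t})}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the incremental generation of the minimal integer solutions of a monotone system of $r$ linear inequalities in $n$ variables. Given a set $\mathcal X$ of such solutions, we find a further one, or show that none exists, deterministically in $t^{O(1+\sqrt{\log r/\log\log t})}$ operations and polynomial space, where $t=\max\{n,r,|\mathcal X|,4\}$. The exponent is thus bounded in terms of the number of inequalities alone, and it is constant when $r$ is polylogarithmic in $t$. This improves the $t^{o(\log t)}$ bound of Boros, Elbassioni, Gurvich, Khachiyan and Makino. For binary variables it matches the bound that follows from the recent dualization algorithm of Elbassioni, Gajjala and Ray, and improves on it whenever $\log r=o(\log t)$.

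## 1 Introduction

Let $A$ be a real $r\times n$ matrix, $b$ a real $r$-vector, and $c$ a non-negative $n$-vector whose components may be infinite. The system

$$Ax\ge b,\qquad x\in\mathcal C=\{x\in\mathbb Z^n\mid 0\le x\le c\} \tag{1}$$

is *monotone* if every vector of $\mathcal C$ lying above a feasible vector is feasible. Write $\mathcal F$ for the set of its minimal feasible vectors. Since $\mathcal F$ can be exponentially large, the complexity of listing it is measured through the following problem.

> **GEN**$(A,b,c,\mathcal X)$: *For a monotone system (1) and a set $\mathcal X\subseteq\mathcal F$, return a vector of $\mathcal F\setminus\mathcal X$, or report that $\mathcal X=\mathcal F$.*

Put $t=\max\{n,r,|\mathcal X|,4\}$. Logarithms are binary. As in [1], time counts comparisons, arithmetic operations and roundings. For rational data our bounds also hold in the bit model, up to a factor polynomial in the length of the input.

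For one inequality in binary variables, Lawler, Lenstra and Rinnooy Kan [9] gave a polynomial algorithm. Boros, Elbassioni, Gurvich, Khachiyan and Makino [1] solved the general problem in $t^{O(\log t/\log\log t)}$ time. They reduced it to dualization in an integer box, to which they extended the algorithm of Fredman and Khachiyan [6]. They also gave an algorithm with exponent $O(r)$. Extensions of their reduction to non-linear inequalities can be found in [4].

When $A$ is binary and $b,c$ are vectors of ones, GEN is the dualization problem for a hypergraph with $r$ edges. Elbassioni, Gajjala and Ray [5] recently solved hypergraph duality in $N^{O(\sqrt{\log N/\log\log N})}$ time, where $N$ is the total size of the two hypergraphs. With the reduction of [1], this gives $t^{O(\sqrt{\log t/\log\log t})}$ for all monotone systems in binary variables. Kobayashi, Kurita and Wasa [8] showed that time $N^{o(\sqrt{\log N/\log\log N})}$ is impossible under the Exponential Time Hypothesis (ETH), even when one hypergraph consists of minimal transversals of the other; see also [5, Section 1.2].

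For hypergraphs there are also bounds with exponent at most logarithmic in the number of edges [2, 3], and polynomial algorithms for $O(\log n)$ edges [12]. Such bounds do not pass through the reduction of [1] to give bounds in terms of $r$. Already the single inequality $x_1+\dots+x_n\ge n/2$ in binary variables has exponentially many minimal feasible vectors and exponentially many maximal infeasible ones.

Our main result is that the exponent is nevertheless controlled by the number of inequalities.

**Theorem 1** *For every monotone system (1), problem GEN$(A,b,c,\mathcal X)$ can be solved deterministically in time*

$$t^{\,O\left(1+\sqrt{\log r/\log\log t}\right)}$$

*and in space polynomial in $t$.*

Since $r\le t$, the time is at most $t^{O(\sqrt{\log t/\log\log t})}$ for arbitrary integer boxes. By [8], this bound in terms of $t$ alone is optimal under ETH, up to the constant in the exponent. For smaller $r$ we obtain the following.

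**Corollary 1** *For every fixed $\kappa\ge1$, problem GEN is solvable in $t^{O(\sqrt\kappa)}$ time when $r\le(\log t)^\kappa$. For every fixed $\gamma>0$ and all $r$, it is solvable in $t^{O(1)}+2^{O(r^\gamma)}$ time, with constants depending only on $\gamma$.*

**Proof.** The first claim is immediate. It gives the second when $\log t\ge r^{\gamma/2}$. Otherwise the bound of Theorem 1 is $2^{O(r^{\gamma/2}(1+\sqrt{\log r}))}$. $\square$

Several ingredients of the proof come from earlier work. Lemmas 1 and 2 restate the exchange argument behind the dual-boundedness theorem of [1]. Frequency thresholds, and the use of an empty branch to constrain its sibling, go back to [6]. The closest method is that of [5], which also follows predicted answers whenever possible, certifies forced answers by private edges, and bounds their description by multiplicative weights and logarithmic loss. Lemma 4 is a variant of the Winnow and weighted majority analyses [10, 11], and the reweighting in Lemma 6 is of the "sleeping experts" type [7]. The new steps are those that treat a whole inequality as one constraint: the predictors of Sections 5 and 6, and Lemmas 5 and 6.

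## 2 Witnesses and Viable Boxes

By [1, Section 2] we may take $c$ finite and integral. If $\mathcal X=\emptyset$, it suffices to test $c$ and, if it is feasible, to lower its coordinates one at a time. If $0\in\mathcal X$, then $\mathcal X=\mathcal F$. We exclude both cases.

We may also assume $A\ge0$. Let $J$ be the set of positions of the negative entries of row $A_i$, and replace inequality $i$ by

$$\sum_{j\notin J}A_{ij}x_j\ \ge\ b_i-\sum_{j\in J}A_{ij}c_j .$$

On $\mathcal C$ the new inequality implies the old one. Every feasible vector satisfies it, because the vector stays feasible when its coordinates in $J$ are raised to their upper bounds.

For each $i\in[r]=\{1,\dots,r\}$ fix a linear order $\preceq_i$ on $[n]$ such that $w\preceq_i j$ implies $A_{iw}\ge A_{ij}$. Let $\mathbf e^j$ be the $j$th unit vector, and let $\vee$ denote the componentwise maximum.

A *stub* is a pair $(a,j)$ with $a\in\mathcal X$ and $a_j>0$. We refer to it by the vector $p=a-\mathbf e^j$ and call $j$ its *tip*.

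**Lemma 1** *Let $p$ be a stub with tip $j$, and let $w\preceq_i j$. Then $p+\mathbf e^w$ satisfies inequality $i$. Hence $z_w=p_w$ for every integer vector $z\ge p$ violating inequality $i$.*

**Proof.** We have $A_i(p+\mathbf e^w)\ge A_i(p+\mathbf e^j)\ge b_i$, and $A_i\ge0$. $\square$

For every $i$ and every stub $p$ with tip $j$, form the vector that agrees with $p$ on $\{w\mid w\preceq_i j\}$ and with $c$ elsewhere. Let $\mathcal Y$ consist of the infeasible vectors so obtained. Then $|\mathcal Y|\le rn|\mathcal X|$. Write $\mathcal X^+$ for the set of vectors of $\mathcal C$ above a member of $\mathcal X$, and $\mathcal Y^-$ for the set of those below a member of $\mathcal Y$.

Let $V_j$ consist of $0$, $c_j$, and the $j$th coordinates of all stubs and all members of $\mathcal X$. The *grid* is $V_1\times\dots\times V_n$; it contains $\mathcal X$ and $\mathcal Y$. A *witness* is a grid point outside $\mathcal X^+\cup\mathcal Y^-$. A witness need not be feasible.

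**Lemma 2** *A witness exists if and only if $\mathcal X\ne\mathcal F$. From a witness, a vector of $\mathcal F\setminus\mathcal X$ can be computed in polynomial time.*

**Proof.** Let $z$ be maximal in $\mathcal C\setminus\mathcal X^+$, and note that $z\ne c$. Whenever $z_j<c_j$, some $a\in\mathcal X$ satisfies $a\le z+\mathbf e^j$ and $a_j=z_j+1$. So $z$ is a grid point. If $z$ violates inequality $i$, take the $\preceq_i$-last $j$ with $z_j<c_j$. Lemma 1, applied to the stub $a-\mathbf e^j\le z$, gives $z\in\mathcal Y$.

If $x\in\mathcal F\setminus\mathcal X$, any such maximal $z\ge x$ is feasible and hence a witness. Conversely, raise the coordinates of a witness one at a time to obtain a maximal $z$. As $z\notin\mathcal Y$, it is feasible. Lowering its coordinates one at a time, as far as feasibility allows, gives a minimal solution outside $\mathcal X^+$. $\square$

From now on, a *box* $[l,h]$ is the set of grid points between two grid points $l\le h$. It is *viable* if it contains a witness. If $\theta=l_j<h_j$, the *question* $(j,\theta)$ asks whether $x_j>\theta$. The answer *yes* raises $l_j$ to the next element of $V_j$, and the answer *no* sets $h_j=\theta$. In a viable box, an answer is *forced* if the opposite answer would give a box that is not viable.

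Two definitions describe what forced answers leave behind.

- A pair $s=(v,\theta)$ with $\theta\in V_v$ and $\theta<l_v$ is a *pin* of $[l,h]$ if, for every witness $x$ in the box, the vector $x^s$ obtained by replacing $x_v$ with $\theta$ is infeasible.
- A coordinate $j$ with $l_j=h_j$ is *capped* if, for every witness $x$ in the box, there is a stub $p^j$ such that
$$p^j\le x,\qquad p^j\text{ has tip }j,\qquad p^j_j=x_j. \tag{2}$$

Both properties pass to smaller boxes.

**Lemma 3** *A forced yes to $(j,\theta)$ makes $(j,\theta)$ a pin. A forced no makes $j$ capped.*

**Proof.** Let $x$ be a witness in the new box. After a forced yes, lowering $x_j$ to $\theta$ gives a point that is neither a witness nor in $\mathcal X^+$. It lies in $\mathcal Y^-$ and is therefore infeasible.

After a forced no, raising $x_j=\theta$ to the next element $\theta'$ of $V_j$ gives a point that is neither a witness nor in $\mathcal Y^-$. It lies above some $a\in\mathcal X$, and $\theta<a_j\le\theta'$. Since $a_j-1\in V_j$, we have $a_j-1=\theta$. Thus $a-\mathbf e^j$ satisfies (2). $\square$

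We say that a stub $p$ *reaches* $(v,\theta)$ if $p_v>\theta$. A stub $p\le h$ reaches no question that has already been answered no.

## 3 Generation by Guessing

We use the parameters

$$L=\max\{16,\lceil\log 4t^3\rceil\},\qquad M=2^L,\qquad k=\left\lceil\sqrt{\log(2r)/\log L}\,\right\rceil,$$

$$u=k\lceil\log L\rceil+1,\qquad \epsilon=2^{-u},\qquad q=\lfloor L^{1/4}\rfloor .$$

The number of stubs, $|\mathcal X|$, $|\mathcal Y|$, $2r$, and the number of questions along any nested sequence of boxes are all smaller than $M$. Moreover,

$$\log(2r)\le k^2\log L\le k(u-1),\qquad k\le L\le 2^u,\qquad 5\le u=O(L). \tag{3}$$

A *guessing procedure* is an algorithm that may choose among options to which it has assigned rational probabilities of sum at most 1. The probabilities are uniform unless stated otherwise. The *cost* of a run is the sum of $\log(1/\pi)$ over the probabilities $\pi$ of its choices. A run is abandoned if an instruction cannot be carried out.

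In the procedures below, every run makes $\mathrm{poly}(M)$ guesses, each among $\mathrm{poly}(M)$ options, and uses $2^{O(kL)}$ time and $\mathrm{poly}(M)$ space. The procedures never test viability. We use viability only to describe one good run.

The search has three stages, linked by two properties of a viable box $[l,h]$ and a non-empty set $P$ of its pins.

**(P1)** For any two stubs $p,p'\le h$, possibly equal, at least $|P|/q$ pins of $P$ are reached by neither.

**(P2)** We have $|P|\le384kL$, and under some probability distribution on $P$, every stub $p\le h$ reaches a random pin with probability less than $1/(16k)$.

**Theorem 2** *There is a guessing procedure which, if a witness exists, has a run of cost $O(kL)$ returning either a witness or a viable box that satisfies (P1) for some $P$.*

**Theorem 3** *There is a guessing procedure which, given a viable box that satisfies (P1) for some set of pins, has a run of cost $O(kL)$ returning either a witness, or a viable box together with a set of pins satisfying (P2).*

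**Theorem 4** *There is a guessing procedure which, given a viable box and a set of pins satisfying (P2), has a run of cost $O(kL)$ returning a witness.*

**Proof of Theorem 1.** Concatenate the three procedures, and check every proposed witness directly. If a witness exists, some run of cost at most $B$ finds one, where $B$ is an absolute constant times $kL$.

The partial runs with any fixed number of guesses have total probability at most 1, so at most $2^B$ of them have cost at most $B$. Depth-first search therefore examines all runs of cost at most $B$ in $2^{O(kL)}$ time and polynomial space. If it finds a witness, Lemma 2 gives a new minimal solution. Otherwise $\mathcal X=\mathcal F$. Finally, $L=\Theta(\log t)$ and $k=O(1+\sqrt{\log r/\log\log t})$. $\square$

Section 4 provides a common tool. Theorems 2, 3 and 4 are then proved in Sections 5, 6 and 7.

## 4 Predicting the Answers

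A *predictor* has rational parameters $0<\eta\le1/2$ and $0<\delta\le1/4$, and at most $2^K$ *experts*, each of initial weight 1. In each round some experts *fire*, and the round then turns out to be a *hit* or a *miss*. At least one expert is *idle*, meaning that it never fires.

Let $f$ be the share of the total weight held by the firing experts. The round is *light* if $f\le\eta\delta$, and *heavy* otherwise. The weights of the firing experts are multiplied

- by $1-\eta$ after a miss;
- by $2^g$, where $g=\lfloor\log(\delta/f)\rfloor\ge1$, after a light hit with $f>0$.

No other changes are made. In a light round the predictor assigns probability $\eta f/\delta\le1/4$ to a hit, and the remaining probability to a miss. We need the following condition on a sequence of rounds.

**(∗)** For every probability distribution on the light hits, some expert fires in a set of light hits of probability at least $4\delta$, and fires in at most $K/\eta$ misses.

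**Lemma 4** *Under (∗), there are at most $3K/(\eta^2\delta)$ heavy misses. Guessing the outcomes of all light rounds with the predictor's probabilities costs at most $6K/\delta$.*

**Proof.** Applying (∗) to point masses shows that $f>0$ in every light hit. Let $G$ be the sum of $g$ over the light hits, and $S$ the sum of $f$ over the misses. A light hit multiplies the total weight by at most $1+\delta\le2^{2\delta g}$. A miss multiplies it by $1-\eta f\le2^{-\eta f}$. The final total is thus at most $2^{K+2\delta G-\eta S}$.

Apply (∗) to the distribution proportional to $g$, or take an idle expert if there are no light hits. Some expert has final weight at least $2^{4\delta G}(1-\eta)^{K/\eta}\ge2^{4\delta G-2K}$. Hence

$$2\delta G+\eta S\le3K. \tag{4}$$

Each heavy miss contributes more than $\eta\delta$ to $S$, which proves the first claim. A light miss costs at most $2\eta f/\delta$. A light hit costs

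$$\log(1/\eta)+\log(\delta/f)\le2\log(\delta/f)\le4g.$$

By (4), the total cost is at most $2\eta S/\delta+4G\le6K/\delta$. $\square$

In our applications $K=O(kL)$, $\eta\in\{\epsilon,1/2\}$, and there are fewer than $M$ rounds. Every weight has the form $2^\alpha(1-\eta)^\beta$ with $\beta<M$ and is at most $2^{K+M}$, so it has polynomial bit length. A weight can be recomputed from the history of the rounds. Thus $f$ can be computed in $2^K\mathrm{poly}(M)$ time and polynomial space.

A *scan* repeatedly asks the question at the first coordinate $j$ with $l_j<h_j$. It feeds the answers to a predictor, counting no as a hit and yes as a miss. The *canonical scan* of a viable box answers yes in light rounds and no in heavy rounds, unless the opposite answer is forced. It keeps the box viable. By Lemma 3, each light hit caps a coordinate, and each heavy miss creates a pin. A coordinate receives at most one no, so we may name light hits by their coordinates.

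## 5 Proof of Theorem 2

We first describe a canonical process, and then show how to guess it. The process starts from $[0,c]$ and is divided into epochs. Let $\rho$ be the number of inequalities violated by $l$ at the start of the current epoch.

Each epoch has a fresh predictor with $K=L$, $\eta=\epsilon$ and $\delta=1/8$. Its experts are the stubs and one idle expert. A stub $p$ fires at the question $(w,l_w)$ if at least $\epsilon\rho$ inequalities are violated by $l\vee p$ and satisfied by $(l+\mathbf e^w)\vee p$.

**Step 1.** If $l$ is a witness, stop.

**Step 2.** Suppose there are stubs $p,p'$ such that $l'=l\vee p\vee p'$ violates fewer than $2\epsilon\rho$ inequalities and $[l',h]$ is a viable box. Then *jump*: replace $l$ by $l'$, start a new epoch, and go to Step 1.

**Step 3.** Otherwise perform one round of the canonical scan and go to Step 1.

A feasible lower corner of a viable box is a witness. By (3), $r(2\epsilon)^k<1$. So there are at most $k$ jumps, and at most $k$ epochs contain a question.

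**Claim.** *The rounds of an epoch, with the last one omitted, satisfy (∗).*

**Proof.** Whenever $p$ fires in a miss, the number of inequalities violated by $l\vee p$ drops by at least $\epsilon\rho$. This happens at most $1/\epsilon\le K/\eta$ times.

Let $[l^*,h^*]$ be the box in which the last question of the epoch is asked, and let $x$ be a witness in it. For each earlier light hit $j$ of the epoch, choose $p^j$ as in (2). Consider two such hits $j,j'$, possibly equal. The vector $l^*\vee p^j\vee p^{j'}$ lies below $x$. Since no jump was available, it violates at least $2\epsilon\rho$ inequalities. After interchanging $j$ and $j'$ if necessary, $j\preceq_i j'$ holds for at least $\epsilon\rho$ of these inequalities $i$.

Let $l\le l^*$ be the lower corner at the time of the hit $j$. Each of these inequalities is violated by $l\vee p^{j'}$. On the other hand $l_j=x_j\ge p^{j'}_j$, so

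$$(l+\mathbf e^j)\vee p^{j'}\ \ge\ p^{j'}+\mathbf e^j .$$

By Lemma 1 the right-hand side satisfies each of them. Thus $p^{j'}$ fires at $j$.

We have shown that for any two light hits, the stub of one fires at the other. For every distribution $\mu$ on the light hits it follows that

$$\sum_{j,j'}\mu_j\mu_{j'}\,\mathbf 1[\,p^{j'}\text{ fires at }j\,]\ \ge\ \tfrac12 . \tag{5}$$

Some $p^{j'}$ therefore fires on a set of probability at least $1/2=4\delta$. $\square$

By Lemma 4 and (3), the process creates at most $k(24L/\epsilon^2+1)<2^{5u}$ pins. Put $m=\lceil5u/\log q\rceil$. Since $\log q\ge\frac18\log L$, we have $m=O(k)$.

Call a moment of the process *covered* if some set of at most $2m$ stubs, all below the current $h$, reaches every pin created so far. The initial moment is covered, and jumps do not affect this property. Interrupt the process at the first uncovered moment, if there is one.

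At such a moment, (P1) holds for some non-empty subset of the created pins. Otherwise we could repeatedly choose two stubs below $h$ that divide the number of unreached pins by more than $q$. After at most $m$ choices no pin would remain, and the moment would be covered. So the process ends with a witness or with a box satisfying (P1).

To reproduce it, the procedure first guesses:

- the number of epochs and the number of questions in each;
- the stubs used in the jumps and the last answer of each epoch;
- at most $2m$ stubs covering the moment just before the very last question.

This costs $O(kL)$. The answers in the remaining light rounds are guessed with the predictors' probabilities, at cost at most $48L$ per epoch by Lemma 4.

In a remaining heavy round, the procedure answers yes exactly when one of the covering stubs reaches the question. This is correct, because a yes in such a round created a pin, which is reached, while a question answered no is not reached. The total cost is $O(kL)$. $\square$

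## 6 Proof of Theorem 3

Let $P_0$ be a set of pins for which the given box satisfies (P1). It is used only in the analysis.

We scan the box with a predictor whose experts are the pairs $(p,I)$, where $p$ is a stub, $I\subseteq[r]$ and $|I|\le q$. The expert $(p,I)$ fires at $(w,\theta)$ if $\theta=p_w$ and $p+\mathbf e^w$ satisfies at least one inequality in $I$. Experts with $I=\emptyset$ are idle. There are at most $M(2r)^q$ experts. Since $\log L\le\sqrt L$,

$$q\log(2r)\ \le\ L^{1/4}\cdot k\sqrt{\log L}\cdot\sqrt L\ \le\ kL .$$

We may therefore take $K=2kL$. We set $\eta=1/2$ and $\delta=1/16$.

**Claim.** *The canonical scan, continued until the box is a single witness $x$, satisfies (∗).*

**Proof.** For each $s\in P_0$ choose an inequality $i_s$ violated by $x^s$. For each light hit $j$ choose $p^j$ as in (2). If $p^j$ does not reach $s=(v,\theta)$, then

$$p^j\le x^s\qquad\text{and}\qquad j\ne v, \tag{6}$$

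the latter because $p^j_j=x_j$, whereas $p^j_v\le\theta<x_v$.

Sample $q$ pins from $P_0$ independently and uniformly. Let $I_j$ consist of the indices $i_s$ of the sampled pins $s$ not reached by $p^j$. Consider the expert $E_j=(p^j,I_j)$.

Suppose $E_j$ fires in a miss $(w,p^j_w)$. Then $p^j+\mathbf e^w\le x$, and this vector satisfies $i_s$ for some sampled pin $s=(v,\theta)$ not reached by $p^j$. It cannot lie below $x^s$, so (6) forces $w=v$. No question is asked twice. Hence $E_j$ fires in at most $q\le K/\eta$ misses.

Now take two light hits $j,j'$, possibly equal. By (P1), with probability at least $1-(1-1/q)^q>1/2$ some sampled pin $s$ is reached by neither $p^j$ nor $p^{j'}$. Suppose, say, that $j\preceq_{i_s}j'$. By Lemma 1 and (6), the vector $p^{j'}+\mathbf e^j$ satisfies $i_s$, and $p^{j'}_j=x^s_j=x_j$. Thus $E_{j'}$ fires at the question $(j,x_j)$, which is the hit $j$.

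For any distribution $\mu$ on the light hits, the sum in (5), with $E_{j'}$ in place of $p^{j'}$, therefore has expectation at least $1/4$. For some sample and some $j'$, the expert $E_{j'}$ fires on a set of probability at least $1/4=4\delta$. $\square$

By Lemma 4, this scan creates at most $384kL$ pins, and its light rounds cost $O(kL)$.

Let $P$ be the set of pins created so far by this scan. Interrupt the scan at the first moment when $P$ is non-empty and satisfies (P2) in the current box. If there is no such moment, the scan ends at a witness.

The procedure guesses the number of questions and the last answer, at cost $O(L)$. It guesses the other light rounds with the predictor. It remains to guess the heavy rounds that precede the last question.

Feed these rounds, and only these, to a second predictor with $K=L$, $\eta=1/2$ and $\delta=1/(64k)$. For this predictor **yes is a hit** and no is a miss. Its experts are the stubs and one idle expert, and a stub fires when it reaches the question.

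The hits of the second predictor are exactly the pins created before the last question. At that moment (P2) did not hold. So for every distribution on these hits, some stub $p\le h$ fires with probability at least $1/(16k)=4\delta$. Such a stub fires in no miss. Hence the second predictor satisfies (∗).

By Lemma 4, its light rounds cost $O(kL)$, and it has $O(kL)$ heavy misses. It has at most $384kL$ hits in all. Its heavy rounds can therefore be guessed by fair coins at cost $O(kL)$. The procedure thus reproduces the scan, and with it the set $P$, at total cost $O(kL)$. $\square$

## 7 Completing the Search

This section proves Theorem 4. Put $\mathcal X_h=\{a\in\mathcal X\mid a\le h\}$. A coordinate $j$ is *frequent* in $[l,h]$ if $a_j>l_j$ for more than $\epsilon|\mathcal X_h|$ vectors $a\in\mathcal X_h$.

### 7.1 Boxes without frequent coordinates

**Lemma 5** *Suppose that $\mathcal X_h\ne\emptyset$ and $[l,h]$ has no frequent coordinate. In polynomial time one can list at most $r2^{3u+1}$ grid points $h'\in[l,h]$, each with $|\mathcal X_{h'}|\le4\epsilon|\mathcal X_h|$. If $[l,h]$ is viable and $l$ is not a witness, then $[l,h']$ is viable for some listed $h'$.*

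**Proof.** Let $\mathcal D$ be a non-empty set of vectors $y\in\mathcal Y$ with $y\ge l$, all violating the same inequality $i$. For a grid point $z$, let $\alpha(z)$ and $\beta(z)$ be the fractions of $\mathcal X_h$ and of $\mathcal D$, respectively, that lie below $z$. We construct $z\ge l$ with

$$\alpha(z)\le2\epsilon\qquad\text{and}\qquad\beta(z)>\epsilon. \tag{7}$$

Start with $z=c$ and maintain $\beta(z)\ge\alpha(z)$. While $\alpha(z)>2\epsilon$, let $a$ and $y$ be uniformly distributed over the members of $\mathcal X_h$ and $\mathcal D$ below $z$. Then

$$A_i\,\mathbb E[a]\ \ge\ b_i\ >\ A_i\,\mathbb E[y].$$

As $A_i\ge0$, some $j$ has $\mathbb E[a_j]>\mathbb E[y_j]$. Consequently some $\theta\in V_j$ satisfies

$$\Pr[a_j\le\theta]<\Pr[y_j\le\theta].$$

This inequality implies $l_j\le\theta<z_j$. Set $z_j=\theta$. The relation $\beta\ge\alpha$ is preserved. The value of $\alpha$ decreases strictly, but by at most $\epsilon$, because $j$ is not frequent. At termination $\epsilon<\alpha(z)\le2\epsilon$, which gives (7).

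For each $i$, apply this construction to all $y\in\mathcal Y$ with $y\ge l$ that violate inequality $i$. Remove those below $z$ and repeat. Since $|\mathcal Y|<M$, at most $L/\epsilon$ repetitions are needed. Altogether we obtain at most $rL/\epsilon$ points $z$, and every $y\in\mathcal Y$ with $y\ge l$ lies below one of them.

Fix one such $z$. Charge each $a\in\mathcal X_h$ with $a\not\le z$ to the first coordinate $j$ for which $a_j>z_j$. Each coordinate receives at most $\epsilon|\mathcal X_h|$ charges. We can therefore partition $[n]$ greedily into at most $1/\epsilon+1$ groups, each receiving at most $2\epsilon|\mathcal X_h|$ charges. For each group $H$, list the point $h'$ given by

$$h'_j=h_j\quad(j\in H),\qquad h'_j=\min\{h_j,z_j\}\quad(j\notin H).$$

A member of $\mathcal X_{h'}$ either lies below $z$ or is charged to $H$. Hence $|\mathcal X_{h'}|\le4\epsilon|\mathcal X_h|$. By (3), the list has at most $r2^{3u+1}$ entries.

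Finally, let $x\ne l$ be a minimal witness in $[l,h]$, and choose $v$ with $x_v>l_v$. Lowering $x_v$ to $l_v$ gives a point that is neither a witness nor in $\mathcal X^+$. It lies below some $y\in\mathcal Y$, and $y\ge l$, so it lies below one of the points $z$. For the group containing $v$ we get $x\le h'$. $\square$

### 7.2 Recovering the capped coordinates

**Lemma 6** *There is a guessing procedure, whose input is a viable box and a set $P$ of pins satisfying (P2), with the following property. Let $x$ be a witness in the box, and let $J$ be a set of at most $2^{2u}$ coordinates, each having a stub $p^j$ as in (2). Then some run of cost $O(kL)$ reports the correct values of a set of coordinates of $x$ that includes $J$.*

**Proof.** Put $d=\lceil5u/\log(4k)\rceil$, and sample $d$ pins independently from the distribution in (P2). A fixed $p^j$ reaches at least half of the samples with probability at most

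$$2^d(16k)^{-d/2}=(4k)^{-d/2}<2^{-2u}.$$

So there is a sequence of $d$ pins in which every $p^j$, $j\in J$, fails to reach more than $d/2$ terms. The procedure guesses this sequence and, for each term $s$, an inequality $i_s$ violated by $x^s$.

These guesses cost $d\log(r|P|)$, where $\log(r|P|)=O(\min\{L,k^2\log L\})$. If $k\ge L^{1/4}$, then $d=O(k)$ and the cost is $O(kL)$. Otherwise $d=O(k\log L)$ and the cost is $O(k^3\log^2L)=O(k\sqrt L\log^2L)$, which is again $O(kL)$.

Give every stub weight 1, and put $\Lambda=2^{\lceil2L/d\rceil}$. We process the $d$ terms in turn, deleting some stubs and increasing the weights of others.

Consider a term $s=(v,\theta)$ and write $i=i_s$. A stub is *active* if it has not been deleted and does not reach $s$. Let $\Omega$ be the total active weight; if $\Omega=0$, skip the term. The *word* of a stub $p$ with tip $j$ is the sequence $(p_w)_{w\preceq_i j}$, written in the order $\preceq_i$. Let $\xi$ be the sequence of all coordinates of $x^s$ in this order. If $p^j$ is active, then (6) holds for it, and Lemma 1 shows that its word is a prefix of $\xi$.

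We *mark* a list of active stubs as follows. Go through the list, and mark an item whenever the weight accumulated since the previous mark, including that item, exceeds $\Omega/(2\Lambda)$. Fewer than $2\Lambda$ items are marked. They split the unmarked items into blocks, possibly empty, each of weight at most $\Omega/(2\Lambda)$.

**Step 1.** List the active stubs in lexicographic order of their words, with a word preceding its extensions, and mark the list. Guess the last marked item whose word $\zeta$ is lexicographically at most $\xi$. Let $R_1$ be the block following it. If there is no such item, let $\zeta$ be empty and $R_1$ the first block.

**Step 2.** List the active stubs whose words are prefixes of $\zeta$ by increasing length, and mark this list. Guess the last marked item whose word $\zeta'$ is a prefix of $\xi$. Let $R_2$ be the block following it. If there is no such item, let $\zeta'$ be empty and $R_2$ the first block.

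**Step 3.** Report the entries of $\zeta'$, except the one at coordinate $v$, as coordinates of $x$. Delete the active stubs outside $R_1\cup R_2$, and multiply the weights in $R_1\cup R_2$ by $\Lambda$.

The reported values are correct, since $\zeta'$ is a prefix of $\xi$. The total weight does not increase, so it stays below $M$.

Suppose that $p^j$ is active. Its word is a prefix of $\xi$, so either $p^j\in R_1$ or its word is at most $\zeta$. In the second case its word is a prefix of $\zeta$, because the words with a given prefix form a lexicographic interval. Then, by Step 2, either $p^j\in R_2$ or its word is a prefix of $\zeta'$. In the last case $x_j$ is reported, since $j\ne v$.

Thus, if $x_j$ were never reported, $p^j$ would never be deleted, and its weight would be multiplied by $\Lambda$ more than $d/2$ times. This is impossible, as $\Lambda^{d/2}\ge M$. The guesses in Steps 1 and 2 cost at most $2d\log(2\Lambda)\le4L+4d=O(L)$ in total. $\square$

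### 7.3 Proof of Theorem 4

Starting from the given box, consider the following canonical process.

**Step 1.** If $l$ or $h$ is a witness, stop and call it $x$.

**Step 2.** If there is a frequent coordinate, ask the question at the first one. Answer yes unless no is forced, and go to Step 1.

**Step 3.** Otherwise replace $h$ by a point $h'$ from Lemma 5 for which $[l,h']$ is viable, and go to Step 1.

The box stays viable, so $h\notin\mathcal Y^-$. Hence $\mathcal X_h\ne\emptyset$ whenever Step 1 does not stop, and Lemma 5 applies in Step 3.

Step 3 multiplies $|\mathcal X_h|$ by at most $2^{2-u}$, so it is performed at most $L/(u-2)+1$ times. By (3), guessing one choice of $h'$ costs at most $\log r+3u+1=O(ku)$. All these choices together cost $O(kL)$.

Each answer no multiplies $|\mathcal X_h|$ by less than $1-\epsilon$. The set $J$ of coordinates receiving this answer therefore has size at most $L/\epsilon\le2^{2u}$. All these answers are forced, so Lemma 3 provides stubs $p^j$, $j\in J$, as in (2) for the final witness $x$.

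The procedure first performs the run of Lemma 6 for this $x$ and $J$. It then follows Steps 1–3, guessing the points $h'$. It answers no to $(j,\theta)$ exactly when the value of $x_j$ has been reported and equals $\theta$.

These answers are the canonical ones. If the canonical answer is no, then $j\in J$ and $x_j=\theta$. If it is yes, then $x_j>\theta$. The procedure therefore returns $x$ at total cost $O(kL)$. This proves Theorem 4 and completes the proof of Theorem 1. $\square$

## 8 Concluding Remarks

After the preprocessing, the search for a witness uses linearity in two ways. Lemma 1 needs only an ordering of the variables by strength, which 2-monotonic inequalities also have. Lemma 5 needs the fact that the average of feasible vectors and the average of vectors violating one inequality lie on opposite sides of a hyperplane. The proof therefore does not cover the general 2-monotonic systems discussed in [1], and we leave open whether Theorem 1 extends to them.

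The lower bound quoted from [8] concerns the running time as a function of $t$ alone. We make no claim of optimality when $r$ is much smaller than $t$.
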